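\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,dsfont,algorithm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\asl}{\textnormal{A}^2\textnormal{SL}}
\allowdisplaybreaks

\title{Cross-Entropy and the Identifiability of\\ Doubly Adaptive Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In doubly adaptive social learning, each agent trains a logistic model, subtracts a learned log prior, and pools the resulting statistic with its neighbors. The network finds the truth if these learned statistics favor it on average. This identifiability condition is taken as an assumption, and it is not clear why it should hold when the logistic model is wrong. We ask which training rules guarantee it for \emph{every} data distribution. Without regularization, the cross-entropy does: the condition holds exactly when each pair of hypotheses has different feature means at some agent. Our main result is the converse. With three or more hypotheses, the class-weighted cross-entropies and their infinite-weight limits are the \emph{only} convex losses with such a guarantee. Any other loss fails on a single three-valued feature, and no choice of offsets can repair it. We then show that ridge regularization of any strength destroys the guarantee, even for correctly specified Gaussian data, and that no smooth convex penalty on the slopes alone preserves it. A penalty that depends on the label, together with a quadratic correction of the statistic, restores it. The resulting online strategy has a steady-state error probability at most on the order of the adaptation parameters, under arbitrary misspecification and under the weakest condition that allows affine statistics to be identifiable.
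\end{abstract}

\section{Introduction and Related Work}
Social learning lets a network of agents select one of several hypotheses by accumulating evidence over time and across a graph~\cite{SLBook,nedic,lalitha}. With known likelihoods, the average evidence that an agent supplies for the true hypothesis is a Kullback-Leibler (KL) divergence. An agent may therefore be uninformative, but it never pulls the network in a wrong direction, and one informative agent for each pair of hypotheses is enough.

This protection is in doubt once the likelihoods are learned. Carpentiero, Bordignon, Matta, and Sayed~\cite{A2SL} introduced the doubly adaptive social learning ($\asl$) strategy, in which each agent runs two stochastic gradient descent (SGD) recursions. One fits a logistic posterior and the other fits the prior. The difference of the two fits drives the adaptive belief update of~\cite{ASL}. Their consistency theorem \emph{assumes} that the average evidence in this difference, summed over the network, is positive. They also present their training rule as one option among many.

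Identifiability has been derived from training in social machine learning~\cite{SML,Hu25} and, more recently, in test-time collaborative classification~\cite{Hu26}. The guarantees in these works concern two equally likely hypotheses. They center the learned score at its training mean and require the network risk to be below that of an uninformative classifier. In~\cite{Hu25,Hu26} they hold for a broad family of convex losses, which may suggest that the choice of loss matters little.

We ask which rules of the form ``fit with features, minus fit without features'' can never mislead the network, whatever the data. The answer has four parts.
\begin{itemize}
\item[$i)$] For the unregularized cross-entropy, the average evidence is still a KL divergence under arbitrary misspecification, for any number of hypotheses and any priors (Theorem~\ref{th:identity}).
\item[$ii)$] For three or more hypotheses, we determine all convex losses that never mislead. They are the weighted cross-entropies and one limiting family (Theorem~\ref{th:unique}). The freedom to choose the loss is thus special to the binary case, and centering cannot recover it.
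\item[$iii)$] The ridge penalty used in~\cite{A2SL} can drive the error probability to one, however small the regularization parameter. Other smooth penalties on the slopes also mislead (Theorem~\ref{th:ridge}).
\item[$iv)$] A modification of $\asl$ with the same order of complexity keeps the regularization and is consistent with no assumption on the learned models (Theorem~\ref{th:consistency}).
\end{itemize}

Several ingredients are classical. A fitted logistic model defines tilted class distributions that match the class moments~\cite{PrenticePyke,QinZhang}, and moment matching turns expected log ratios into divergences~\cite{Csiszar}. The unregularized identity in $i)$ follows quickly from these two facts. Detectors that are reliable under repeated observations are built from an exponential loss, one pair of hypotheses at a time, in~\cite{GJN}. The limiting family in $ii)$ is infinitely imbalanced, or infinitely weighted, logistic regression~\cite{Owen,FithianHastie}. The failure of the square loss with three classes is related to the known masking effect~\cite[Sec.~4.2]{ESL}. The logarithmic loss has been singled out before by locality~\cite{Shuford}, by data processing~\cite{Jiao}, and by selectivity~\cite{Vovk}. Those results concern the scoring of probability forecasts. Ours assumes neither a link function nor differentiability, and uses only the signs of the slopes of a misspecified fit. To our knowledge, $ii)$--$iv)$ are new.

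{\bf Notation}. Random quantities are in bold, and a prime marks training data. The symbols $\one$ and $\ee_\theta$ denote the all-ones vector and a canonical basis vector, $\ee_{\theta\tau}\triangleq\ee_\theta-\ee_\tau$, and $\I$ is the indicator function. Exponentials and logarithms of vectors are entrywise. When only one agent is involved, we drop its index and write hypotheses as subscripts, e.g., $m_\theta$ for $m_k(\theta)$. The letters $c$ and $C$, without subscripts, are positive constants that may change from line to line and do not depend on time or on the adaptation parameters.

\section{Background}
There are $K$ agents and a set of hypotheses $\Theta=\{1,\ldots,H\}$. Under hypothesis $\theta$, the features of agent $k$ have an unknown distribution $\ell_k(\cdot|\theta)$ on $\R^{M_k}$, with mean $m_k(\theta)$. We write $\E_\theta$ for the corresponding expectation. At time $t$, the agent receives a training pair $(\bm x'_{k,t},\bm\theta'_{k,t})$ if $\bm\alpha^{\rm tr}_{k,t}=1$, and a prediction sample $\bm x_{k,t}$ if $\bm\alpha^{\rm pr}_{k,t}=1$. As in~\cite{A2SL}, we study an interval between two drifts, starting from arbitrary deterministic parameters and positive beliefs.

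\begin{assumption}[{\bf Data}]\label{ass:data}
The distributions $\ell_k(\cdot|\theta)$ have finite second moments. At each agent, the training pairs are iid over time, with label probabilities $\pi_k(\theta)>0$ and conditional feature distributions $\ell_k(\cdot|\theta)$. The prediction samples are iid over time from $\ell_k(\cdot|\theta_0)$, where $\theta_0$ is the true hypothesis, and are independent of the training data. The variables $\bm\alpha^{\rm tr}_{k,t}$ and $\bm\alpha^{\rm pr}_{k,t}$ are Bernoulli with positive means $q^{\rm tr}_k$ and $q^{\rm pr}_k$, independent of each other and of the data. Data may be dependent across agents.\hfill$\square$
\end{assumption}

\begin{assumption}[{\bf Network}]\label{ass:net}
The combination matrix $A=[a_{jk}]$ is left-stochastic and primitive. Hence it has a Perron vector $v$ with positive entries adding up to one, and $|[A^n]_{jk}-v_j|\le C\zeta^n$ for some $\zeta<1$.\hfill$\square$
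\end{assumption}

Given decision statistics $\bm d_{k,t}(x;\theta)$ and an adaptation parameter $\delta\in(0,1)$, the beliefs evolve as~\cite{A2SL}
\begin{equation}
\bm\psi_{k,t}(\theta)\propto\bm\mu_{k,t-1}^{1-\delta}(\theta)\exp\{\bm\alpha^{\rm pr}_{k,t}\,\bm d_{k,t}(\bm x_{k,t};\theta)\},\qquad
\bm\mu_{k,t}(\theta)\propto\prod_{j=1}^K[\bm\psi_{j,t}(\theta)]^{a_{jk}}.
\label{eq:beliefs}
\end{equation}
The error probability is $p_{k,t}\triangleq\P[\exists\,\tau\ne\theta_0:\bm\mu_{k,t}(\tau)\ge\bm\mu_{k,t}(\theta_0)]$.

\subsection{Margins and Identifiability}
Let $d_k$ be the statistic obtained by minimizing the training costs exactly. Its \emph{margins}, and those of the network, are
\begin{equation}
\beta_k(\theta,\tau)\triangleq\E_\theta\big[d_k(\bm x_k;\theta)-d_k(\bm x_k;\tau)\big],\qquad
\beta_{\rm net}(\theta,\tau)\triangleq\sum_{k=1}^K v_k\,q_k^{\rm pr}\,\beta_k(\theta,\tau).
\end{equation}
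\emph{Global identifiability}~\cite[Assumption~4]{A2SL} means that $\beta_{\rm net}(\theta,\tau)>0$ for all $\theta\ne\tau$.

Following~\cite{A2SL}, we consider statistics that are affine in the features, which may themselves be the outputs of any fixed feature extractor. Thus $d(x;\theta)$ equals $x^\top w_\theta$ plus an offset, and
\begin{equation}
\beta(\theta,\tau)+\beta(\tau,\theta)=(w_\theta-w_\tau)^\top(m_\theta-m_\tau).
\label{eq:sum}
\end{equation}
We call the pair $\{\theta,\tau\}$ \emph{reversed} if this quantity is negative. A reversed pair has a negative margin for \emph{every} choice of offsets. In a network of agents that all reverse the same pair, no prior correction or centering can give global identifiability.

Relation \eqref{eq:sum} also shows that the following condition is necessary for global identifiability, however the affine statistics are chosen.

\begin{assumption}[{\bf Mean separation}]\label{ass:means}
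For all $\theta\ne\tau$, some agent $k$ has $m_k(\theta)\ne m_k(\tau)$.\hfill$\square$
\end{assumption}

\section{Model Learning and Identifiability}

\subsection{Learning with the Cross-Entropy}
Consider one agent and the logistic model $p_\theta(x)\propto\exp\{x^\top w_\theta+b_\theta\}$, with $b_H=0$ and all $H$ slopes free. For $\rho\ge0$, define
\begin{equation}
J(w,b)\triangleq\E\Big[-\log p_{\bm\theta'}(\bm x')+\frac\rho2\,\|w_{\bm\theta'}\|^2\Big].
\label{eq:cost}
\end{equation}
The penalty acts only on the slope \emph{of the observed label}. Without features, the cross-entropy is minimized by $u_\theta=\log(\pi_\theta/\pi_H)$. We set
\begin{equation}
d(x;\theta)\triangleq x^\top w_\theta+b_\theta-u_\theta-\frac\rho2\|w_\theta\|^2.
\label{eq:stat}
\end{equation}
For $\rho=0$ this is the statistic of~\cite{A2SL} with the regularization removed, up to a term common to all hypotheses. For $\rho>0$, the cost always has a unique minimizer (Lemma~\ref{lem:sgd}).

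\begin{theorem}[{\bf Margin identity}]\label{th:identity}
Under Assumption~\ref{ass:data}, let $(w,b)$ minimize \eqref{eq:cost}. Let $P$ be the distribution of $\bm x'$, and $\sigma^2$ the largest eigenvalue of its covariance matrix. Then $\widehat\ell_\theta(dx)\triangleq p_\theta(x)P(dx)/\pi_\theta$ is a probability distribution, and the margins of \eqref{eq:stat} satisfy
\begin{gather}
\beta(\theta,\tau)=D_{\rm KL}\big(\widehat\ell_\theta\,\|\,\widehat\ell_\tau\big)+\frac\rho2\|w_\theta-w_\tau\|^2,
\label{eq:identity}\\
\|m_\theta-m_\tau\|^2\le\big[\sigma^2(\pi_\theta^{-1}+\pi_\tau^{-1})+2\rho\big]\,\beta(\theta,\tau).
\label{eq:lower}
\end{gather}
If all agents use such statistics, global identifiability is equivalent to Assumption~\ref{ass:means}.
\end{theorem}
\begin{IEEEproof}
Let $r_\theta\triangleq p_\theta/\pi_\theta$. Stationarity in $b$ gives $\E\,r_\theta(\bm x')=1$ for $\theta\neq H$, and then also for $\theta=H$ because the $p_\theta$ add up to one. Stationarity in $w_\theta$ gives
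\begin{equation}
m_\theta=\widehat m_\theta+\rho\,w_\theta,
\label{eq:match}
\end{equation}
where $\widehat m_\theta$ is the mean of $\widehat\ell_\theta$. The function $\phi\triangleq\log(r_\theta/r_\tau)$ is affine with slope $w_\theta-w_\tau$. The divergence in \eqref{eq:identity} therefore equals $D\triangleq\phi(\widehat m_\theta)$, and
\[
\beta(\theta,\tau)=\phi(m_\theta)-\frac\rho2\big(\|w_\theta\|^2-\|w_\tau\|^2\big)
=D+\rho\,w_\theta^\top(w_\theta-w_\tau)-\frac\rho2\big(\|w_\theta\|^2-\|w_\tau\|^2\big),
\]
which is \eqref{eq:identity}.

Next, we have $(\sqrt{r_\theta}+\sqrt{r_\tau})^2\le(p_\theta+p_\tau)(\pi_\theta^{-1}+\pi_\tau^{-1})\le\pi_\theta^{-1}+\pi_\tau^{-1}$. Jensen's inequality gives $D\ge-2\log\E\sqrt{r_\theta r_\tau}\ge\E(\sqrt{r_\theta}-\sqrt{r_\tau})^2$. For a unit vector $\xi$, the Cauchy-Schwarz inequality then yields
\[
\big[\xi^\top(\widehat m_\theta-\widehat m_\tau)\big]^2
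=\Big(\E\big[\xi^\top(\bm x'-\E\bm x')(\sqrt{r_\theta}+\sqrt{r_\tau})(\sqrt{r_\theta}-\sqrt{r_\tau})\big]\Big)^2\le S D,
\]
with $S\triangleq\sigma^2(\pi_\theta^{-1}+\pi_\tau^{-1})$. By \eqref{eq:match}, $\|m_\theta-m_\tau\|\le\sqrt{SD}+\rho\|w_\theta-w_\tau\|\le\sqrt{(S+2\rho)\beta(\theta,\tau)}$. All margins are thus nonnegative, and positive when the means differ. Together with \eqref{eq:sum}, this proves the last claim.
\end{IEEEproof}

The distributions $\widehat\ell_\theta$ can be far from the true ones. For $\rho=0$ they nevertheless have the true means, and the expectation of an affine statistic depends on nothing else. On average, a misspecified agent behaves like a correctly specified agent for another problem.

The theorem also covers finite training sets that contain every label. Apply it to the empirical distribution, with class means $\bar m_\theta$ and margins $\bar\beta$. The true margin exceeds $\bar\beta(\theta,\tau)$ by $(m_\theta-\bar m_\theta)^\top(w_\theta-w_\tau)$. For $\rho>0$, Young's inequality and \eqref{eq:identity} give $\beta(\theta,\tau)\ge\bar\beta(\theta,\tau)/2-\|m_\theta-\bar m_\theta\|^2/\rho$.

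\subsection{Learning with Other Losses}
Let $\mathcal F\triangleq\{f\in\R^H:f_H=0\}$ be the space of scores used in~\cite{A2SL}, and let $L_\theta(f)$ be the loss of score $f$ under label $\theta$. For a positive vector $z\in\R^H$, let $\mathcal M(z)$ be the set of minimizers of $\sum_\theta z_\theta L_\theta$.

\begin{assumption}[{\bf Admissible loss}]\label{ass:loss}
Each $L_\theta:\mathcal F\to\R$ is convex. The sets $\mathcal M(z)$ are nonempty, and no score belongs to all of them.\hfill$\square$
\end{assumption}

The last requirement only excludes losses for which one fixed score is always optimal. The usual multiclass hinge, exponential, and square losses on score differences are admissible. An agent with loss $L$ finds an affine map $f(x)\in\mathcal F$, with entries $f_\theta(x)=x^\top w_\theta+b_\theta$, that minimizes $\E\,L_{\bm\theta'}(f(\bm x'))$. We call any such minimizer a \emph{fit}. The agent then subtracts a fit without features, $u\in\mathcal M(\pi)$.

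\begin{theorem}[{\bf Losses that never mislead}]\label{th:unique}
Let $H\ge3$. For an admissible loss, the following statements are equivalent, where training distributions are understood to have positive priors.
\begin{itemize}
\item[(a)] For every finitely supported training distribution, every fit, and every $u\in\mathcal M(\pi)$, all margins of $d(x;\theta)=f_\theta(x)-u_\theta$ are nonnegative.
\item[(b)] For every training distribution with one scalar feature in $\{-1,0,1\}$, no fit has a reversed pair.
\item[(c)] There are $s>0$, weights $c_\theta>0$, and offsets $o_\theta$ such that, with $g_\theta\triangleq sf_\theta+o_\theta$ and up to additive constants, either
\begin{equation}
L_\theta(f)=c_\theta\Big(\log\sum_{\tau\in\Theta}e^{g_\tau}-g_\theta\Big)\qquad\text{for all }\theta,
\label{eq:CE}
\end{equation}
or, for one hypothesis denoted by $*$,
\begin{equation}
L_*(f)=\sum_{\tau\ne*}e^{g_\tau-g_*},\qquad L_\theta(f)=c_\theta\,(g_*-g_\theta)\quad\text{for }\theta\ne*.
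\label{eq:limit}
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:unique}.
\end{IEEEproof}

Up to additive constants, \eqref{eq:limit} is the limit of \eqref{eq:CE} when $c_*\to\infty$ and $o_*$ is replaced by $o_*+\log c_*$. Statement (b) is much weaker in appearance than (a), since it does not involve the offsets. Their equivalence gives a dichotomy. Either subtracting the learned prior always works, or there are data on which no offsets work.

The hypothesis $H\ge3$ is needed. Let $H=2$ and take any convex loss with $L_1$ strictly decreasing in the scalar score $f_1$. If a fit had $\E_1f_1<\E_2f_1$, then by Jensen's inequality the constant score $\E_2f_1$ would have a smaller risk. Hence (b) holds for all these losses, in agreement with~\cite{Hu25,Hu26}.

\subsection{Learning with Regularization}
The $\asl$ strategy sets $w_H=0$ and $b_H=u_H=0$. It adds $\frac\rho2\sum_\theta(\|w_\theta\|^2+b_\theta^2)$ to the posterior cross-entropy and $\frac{\widetilde\rho}2\|u\|^2$ to the prior cross-entropy, minimizes the two costs by SGD with step-sizes $\eta$ and $\widetilde\eta$, and uses $d(x;\theta)=x^\top w_\theta+b_\theta-u_\theta$.

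\begin{theorem}[{\bf Standard penalties mislead}]\label{th:ridge}
\begin{itemize}
\item[(a)] Let $H=3$, and fix any $\rho,\widetilde\rho>0$ and any positive prior. There is $\varepsilon\notin\{0,1\}$ such that, for scalar Gaussian features with unit variance and means $(0,\varepsilon,1)$, the $\asl$ statistic has a negative margin. If all agents have these data, then under Assumptions~\ref{ass:data} and~\ref{ass:net} there is a true hypothesis for which
\begin{equation}
\liminf_{t\to\infty}p_{k,t}\ge1-O(\delta)-O(\eta)-O(\widetilde\eta)\qquad\text{for all }k.
\label{eq:fail}
\end{equation}
\item[(b)] Let $H\ge3$, and let $R:\mathcal F\to\R$ be convex and differentiable, with $0$ as its only minimizer. There is a training distribution with one binary feature for which the minimizer of $\E[-\log p_{\bm\theta'}(\bm x')]+R(w)$ has a reversed pair.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
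See Appendix~\ref{app:ridge}.
\end{IEEEproof}

In part (a) the logistic model is correct and every agent has three distinct class means. The evidence separating two close hypotheses is quadratic in their distance, while the bias of the penalty is at least linear. Part (b) explains why the penalty in \eqref{eq:cost} depends on the label.

\section{Corrected $\asl$ Strategy}
Algorithm~\ref{alg} is the online version of \eqref{eq:cost} and \eqref{eq:stat}. We write $\bm y_{k,t}(\theta)\triangleq\I[\bm\theta'_{k,t}=\theta]$. The current posterior and prior estimates are the probability vectors $\widehat{\bm p}_{k,t}(\theta)\propto\exp\{\bm x_{k,t}'^{\top}\bm w_{k,t-1}(\theta)+\bm b_{k,t-1}(\theta)\}$ and $\widehat{\bm\pi}_{k,t}(\theta)\propto\exp\{\bm u_{k,t-1}(\theta)\}$.

\begin{algorithm}[h]
\caption{Corrected $\asl$}\label{alg}
At each time $t\ge1$, each agent $k$ keeps $\bm b_{k,t}(H)=\bm u_{k,t}(H)=0$, computes
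\begin{subequations}
\begin{align}
\bm w_{k,t}(\theta)&=\bm w_{k,t-1}(\theta)-\eta\,\bm\alpha^{\rm tr}_{k,t}\Big[\big(\widehat{\bm p}_{k,t}(\theta)-\bm y_{k,t}(\theta)\big)\bm x'_{k,t}+\rho\,\bm y_{k,t}(\theta)\,\bm w_{k,t-1}(\theta)\Big],\label{eq:a}\\
\bm b_{k,t}(\theta)&=\bm b_{k,t-1}(\theta)-\eta\,\bm\alpha^{\rm tr}_{k,t}\big(\widehat{\bm p}_{k,t}(\theta)-\bm y_{k,t}(\theta)\big),\qquad\theta\ne H,\label{eq:b}\\
\bm u_{k,t}(\theta)&=\bm u_{k,t-1}(\theta)-\widetilde\eta\,\bm\alpha^{\rm tr}_{k,t}\big(\widehat{\bm\pi}_{k,t}(\theta)-\bm y_{k,t}(\theta)\big),\qquad\theta\ne H,\label{eq:c}\\
\bm d_{k,t}(x;\theta)&=x^\top\bm w_{k,t}(\theta)+\bm b_{k,t}(\theta)-\bm u_{k,t}(\theta)-\frac\rho2\|\bm w_{k,t}(\theta)\|^2,\label{eq:d}
\end{align}
\end{subequations}
and updates its belief by \eqref{eq:beliefs}.
\end{algorithm}

\noindent There are three changes with respect to~\cite{A2SL}.\\
-- {\em Label-dependent shrinkage}. Step \eqref{eq:a} updates all $H$ slopes but shrinks only that of the observed label. This weights the penalty by the prior without the need to know it.\\
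-- {\em Unpenalized offsets}. Steps \eqref{eq:b} and \eqref{eq:c} have no penalty, so that the fitted class distributions have unit mass.\\
-- {\em Quadratic correction}. The last term of \eqref{eq:d} turns the bias $\rho\,w_\theta^\top(w_\theta-w_\tau)$, which can have either sign, into the square in \eqref{eq:identity}.

\section{Learning Behavior}
\begin{theorem}[{\bf Consistency under arbitrary misspecification}]\label{th:consistency}
Let Assumptions~\ref{ass:data}--\ref{ass:means} hold and fix any $\rho>0$. There are positive constants $\eta_0,c,C$ such that, for all $\delta\in(0,1)$ and $\eta,\widetilde\eta\in(0,\eta_0]$, Algorithm~\ref{alg} satisfies
\begin{equation}
p_{k,t}\le\underbrace{C\exp\big\{-c\min(\delta,\eta,\widetilde\eta)\,t\big\}}_{\textnormal{transient}}+\underbrace{C\,(\delta+\eta+\widetilde\eta)}_{\textnormal{steady state}}
\label{eq:main}
\end{equation}
for every agent, every time, and every true hypothesis. The constants may depend on the data model, the network, $\rho$, and the initialization.
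\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:consistency}.
\end{IEEEproof}

\begin{corollary}[{\bf Universality among affine statistics}]
Under Assumptions~\ref{ass:data} and~\ref{ass:net}, suppose that some collection of affine statistics is globally identifiable, even one designed with full knowledge of the distributions. Then, for every $\rho>0$, Algorithm~\ref{alg} satisfies $\limsup_{t\to\infty}p_{k,t}=O(\delta)+O(\eta)+O(\widetilde\eta)$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:sum}, Assumption~\ref{ass:means} holds. Let $t\to\infty$ in \eqref{eq:main}.
\end{IEEEproof}

The corrected strategy therefore attains the order of steady-state error proved in~\cite{A2SL} on every problem covered there. It also attains it on the problems of Theorem~\ref{th:ridge}(a), where $\asl$ fails. Assumption~\ref{ass:means} does not involve the Perron vector, the sampling rates, the priors, or $\rho$, so a drift in any of them cannot invalidate it. We make no claim that the rates in \eqref{eq:main} are optimal.

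\section{Illustrative Examples}
Both examples are computed analytically. We take $H=3$, priors $(0.3,0.4,0.3)$, and scalar Gaussian features with unit variance and means $(7,6,-15)$. Then $\E\bm x'=0$ and $\sigma^2=97.6$. The unregularized cross-entropy gives $\beta(1,2)=\beta(2,1)=1/2$.

\subsection{Square Loss}
Regress the label indicators on the feature by least squares and subtract the fit without features. Up to a common term, this gives $d(x;\theta)=\pi_\theta m_\theta x/\sigma^2$. Hence $\beta(1,2)=-2.1/\sigma^2$ and $\beta(2,1)=1.8/\sigma^2$, so the pair is reversed. The signs stay the same when the class variances tend to zero and the classes become perfectly separable. With equal priors the square loss never reverses a pair, so it matters that Theorem~\ref{th:unique}(b) ranges over all priors.

\subsection{Strong Regularization}
Let $\rho\to\infty$. For $\asl$, the fitted posterior tends to the uniform one, and stationarity gives $\rho(w_1,w_2)\to(\pi_1m_1,\pi_2m_2)=(2.1,2.4)$. The pair is again reversed.

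For the cost \eqref{eq:cost}, we have $\widehat m_\theta\to0$, so \eqref{eq:match} gives $\rho(w_1,w_2)\to(7,6)$. The two divergences add up to $(w_1-w_2)(\widehat m_1-\widehat m_2)=o(1/\rho)$. Without the quadratic correction, $\rho\,\beta(2,1)\to-6$, so label-dependent shrinkage alone is not enough. With the correction, both $\rho\,\beta(1,2)$ and $\rho\,\beta(2,1)$ tend to $1/2$. Bound \eqref{eq:lower} guarantees margins of at least $1/(570+2\rho)$ for every $\rho$, and is asymptotically attained.

\section{Conclusion}
With three or more hypotheses, the training loss decides whether a learned affine statistic can be trusted in social learning. Weighted cross-entropies and their limits never mislead, and every other admissible loss can. Ordinary regularization removes this protection, while label-dependent shrinkage with a quadratic correction keeps it. Identifiability then reduces to a condition on class means. Our classification concerns losses of the $H-1$ score differences. Losses that also depend on the common level of $H$ free scores are not classified here.

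\appendices

\section{Proof of Theorem~\ref{th:unique}}\label{app:unique}
Extend each $L_\theta$ to $\R^H$ by $L_\theta(f+t\one)=L_\theta(f)$. Margins and reversals involve only score differences, so we may drop the constraint $f_H=0$ when convenient. The implication (a)$\Rightarrow$(b) follows from \eqref{eq:sum}.

\subsection{Proof that (c) implies (a)}
For \eqref{eq:CE}, let $\bm\omega\triangleq c_{\bm\theta'}/\sum_\tau e^{g_\tau(\bm x')}$. For \eqref{eq:limit}, let $\bm\omega\triangleq\I[\bm\theta'=*]\,e^{-g_*(\bm x')}$ and $c_*\triangleq1$. In both cases, stationarity of a fit gives
\begin{equation}
\E\big[\bm\omega\,e^{g_\theta(\bm x')}\phi(\bm x')\big]=c_\theta\pi_\theta\,\E_\theta\,\phi(\bm x)\qquad\text{for all }\theta\text{ and all affine }\phi.
\label{eq:tilt}
\end{equation}
Taking $\phi=1$ shows that the variables $\bm\omega e^{g_\theta(\bm x')}/(c_\theta\pi_\theta)$ are probability densities with respect to the training distribution. The same equation without features gives $e^{su_\theta+o_\theta}\propto c_\theta\pi_\theta$. On their common support, the log ratio of the densities for $\theta$ and $\tau$ is therefore the affine function $s[d(x;\theta)-d(x;\tau)]$. Using it as $\phi$ in \eqref{eq:tilt} shows that $s\beta(\theta,\tau)$ is a KL divergence, which proves (a).

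In the rest of this appendix we assume (b) and derive (c).

\subsection{Two feature values determine the link}
Let $z,\bar z$ be positive vectors, $f\in\mathcal M(z)$, and $\bar f\in\mathcal M(\bar z)$. Give the pairs $(0,\theta)$ and $(1,\theta)$ probabilities proportional to $z_\theta$ and $\bar z_\theta$. Then $b=f$, $w=\bar f-f$ is a fit, and $m_\theta=\bar z_\theta/(z_\theta+\bar z_\theta)$. By (b),
\begin{equation}
\bar z_\theta/\bar z_\tau>z_\theta/z_\tau\quad\Longrightarrow\quad\bar f_\theta-\bar f_\tau\ge f_\theta-f_\tau.
\label{eq:order}
\end{equation}
Let $S_{\theta\tau}(r)$ be the set of values of $f_\theta-f_\tau$ over all $f\in\mathcal M(z)$ with $\log(z_\theta/z_\tau)=r$. These sets are nonempty and, by \eqref{eq:order}, ordered in $r$. They are therefore bounded, and they are singletons for all but countably many $r$. Let $h_{\theta\tau}$ be the right-continuous version of the nondecreasing function $\inf S_{\theta\tau}(r)$. For distinct $\theta,\tau,\upsilon$,
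\begin{equation}
h_{\theta\tau}(r)+h_{\tau\upsilon}(\bar r)=h_{\theta\upsilon}(r+\bar r)
\end{equation}
holds outside countably many lines of the $(r,\bar r)$ plane, and hence everywhere by right continuity.

This is Pexider's equation. Setting $r=0$ and then $\bar r=0$ shows that the three functions differ by constants. Thus $h_{\theta\tau}(r)-h_{\theta\tau}(0)$ is additive and monotone, so it equals $\kappa r$ for some $\kappa\ge0$. Varying the triple shows that $\kappa$ is the same for all pairs. Since $h_{\theta\tau}$ is continuous, the ordering forces $S_{\theta\tau}(r)=\{h_{\theta\tau}(r)\}$ for every $r$. In $\mathcal F$, the set $\mathcal M(z)$ is then the single point with entries $\kappa\log(z_\theta/z_H)+f^0_\theta$, for a fixed $f^0$. Assumption~\ref{ass:loss} excludes $\kappa=0$.

Replacing $L_\theta(f)$ by $L_\theta(\kappa f+f^0)$ affects neither (b) nor (c). We may thus assume that
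\begin{equation}
f\in\R^H\text{ minimizes }\textstyle\sum_y z_yL_y\quad\Longleftrightarrow\quad z\propto e^f.
\label{eq:link}
\end{equation}

\subsection{The loss is differentiable}
Let $f,\xi\in\R^H$ and $t>0$. By \eqref{eq:link}, $\sum_ye^{f_y+t\xi_y}[L_y(f+t\xi)-L_y(f)]\le0$. Dividing by $t$ and letting $t\downarrow0$ gives $\sum_ye^{f_y}L_y'(f;\xi)\le0$ for the directional derivatives. Add the same inequality for $-\xi$. Since $L'_y(f;\xi)+L_y'(f;-\xi)\ge0$ by convexity, each of these sums vanishes. A finite convex function on $\R^H$ with two-sided partial derivatives everywhere is continuously differentiable~\cite[Thms.~25.2 and 25.5]{Rockafellar}. Hence every $L_y$ is $C^1$.

We now use the representation of a proper loss through its Bayes risk~\cite{Savage}. The function $\mathcal E(z)\triangleq\min_f\sum_yz_yL_y(f)$ is concave, and \eqref{eq:link} gives
\[
\sum_y(\bar z_y-z_y)L_y(\log\bar z)\le\mathcal E(\bar z)-\mathcal E(z)\le\sum_y(\bar z_y-z_y)L_y(\log z).
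\]
Therefore $\partial\mathcal E/\partial z_y=L_y(\log z)$, and $\mathcal E$ is $C^2$. Define the matrix $B(f)$ by
\begin{equation}
B_{\theta y}(f)\triangleq-e^{f_y}\,\frac{\partial L_y}{\partial f_\theta}(f)=-z_\theta z_y\frac{\partial^2\mathcal E}{\partial z_\theta\partial z_y}(z)\Big|_{z=e^f}.
\label{eq:B}
\end{equation}
It is continuous, symmetric, and positive semidefinite. Moreover $B(f)\xi=-\sum_y\xi_ye^{f_y}\nabla L_y(f)$, so $B(f)\one=0$ by \eqref{eq:link}. If $B(f)\xi=0$, then $f$ is also a minimizer for the weights $e^{f_y}(1+t\xi_y)$ with small $t$, and \eqref{eq:link} makes $\xi$ a multiple of $\one$.

The kernel of $B(f)$ is thus spanned by $\one$. Its pseudoinverse $N(f)$ is continuous, symmetric, and positive definite on $\one^\perp$, and
\begin{equation}
N(f+t\one)=e^{-t}N(f).
\label{eq:hom}
\end{equation}

\subsection{Three feature values force locality}
We claim that, for $\theta\ne\tau$,
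\begin{equation}
\text{the vector }N(f)\,\ee_{\theta\tau}\text{ depends only on }(f_\theta,f_\tau).
\label{eq:local}
\end{equation}
To prove this, we build misspecified distributions with a prescribed fit. Fix $b,w\in\R^H$ and $\xi\in\one^\perp$. For $x\in\{-1,0,1\}$, let $f^x\triangleq b+xw$, let $(\lambda_{-1},\lambda_0,\lambda_1)\triangleq(1,-2,1)$, and set
\begin{equation}
z^x\triangleq{\rm diag}(e^{f^x})\big[T_x\one+\lambda_xN(f^x)\xi\big].
\end{equation}
These vectors are positive when the numbers $T_x$ are large. Give the pair $(x,y)$ a probability proportional to $z^x_y$. The gradient of $\sum_yz^x_yL_y$ at $f^x$ is $-\lambda_x\xi$. Since $\sum_x\lambda_x=\sum_xx\lambda_x=0$, the point $(w,b)$ is stationary for the convex training cost, and so it is a fit.

Now take $w$ with $w_\theta=w_\tau=0$, and repeat the construction with $w\pm t\ee_\theta$ and the same $T_x$, for small $t>0$. Statement (b) gives $\pm(m_\theta-m_\tau)\ge0$ for the perturbed distributions. The means are continuous in $w$, so letting $t\downarrow0$ shows that $m_\theta=m_\tau$ at $w$ itself. Call this common value $m$, and define
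\[
\Delta_x\triangleq e^{-b_\theta}z^x_\theta-e^{-b_\tau}z^x_\tau=\lambda_x\,\ee_{\theta\tau}^\top N(f^x)\,\xi .
\]
From $\sum_x(x-m)z^x_\theta=\sum_x(x-m)z^x_\tau=0$ we get $\sum_x(x-m)\Delta_x=0$. The numbers $\Delta_x$ do not depend on $T_1$, whereas $m$ is strictly increasing in $T_1$. It follows that $\sum_x\Delta_x=\sum_xx\Delta_x=0$. In particular $\Delta_1=\Delta_{-1}$, that is,
\[
\ee_{\theta\tau}^\top\big[N(b+w)-N(b-w)\big]\xi=0\qquad\text{for all }\xi\in\one^\perp.
\]
Any two scores that agree in the entries $\theta$ and $\tau$ can be written as $b\pm w$ with such a $w$. This proves \eqref{eq:local}.

\subsection{Locality determines the loss}
Let $\theta,\tau,\upsilon$ be distinct. By \eqref{eq:local} and symmetry, $\ee_{\theta\tau}^\top N(f)\ee_{\theta\upsilon}$ is a function of $(f_\theta,f_\tau)$ and also a function of $(f_\theta,f_\upsilon)$. It therefore depends only on $f_\theta$, and by \eqref{eq:hom} it equals $\gamma_\theta e^{-f_\theta}$ for some constant $\gamma_\theta$. For two disjoint pairs, the same argument shows that the bilinear form is constant in $f$, and hence zero by \eqref{eq:hom}. Consequently $\gamma_\theta$ does not depend on the choice of $\tau$ and $\upsilon$. Finally,
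\begin{equation}
\ee_{\theta\tau}^\top N(f)\ee_{\theta\tau}=\ee_{\theta\tau}^\top N(f)\ee_{\theta\upsilon}+\ee_{\tau\theta}^\top N(f)\ee_{\tau\upsilon}=\gamma_\theta e^{-f_\theta}+\gamma_\tau e^{-f_\tau}.
\label{eq:diag}
\end{equation}
Thus $N(f)$ and $\Gamma(f)\triangleq{\rm diag}(\gamma_\theta e^{-f_\theta})$ define the same bilinear form on $\one^\perp$. Since \eqref{eq:diag} is positive for all $f$, the $\gamma_\theta$ are nonnegative and at most one of them is zero.

For $\xi\in\one^\perp$ we have $\xi^\top\Gamma B\ee_y=\xi^\top NB\ee_y=\xi^\top\ee_y$. Hence $\Gamma B\ee_y-\ee_y$ is a multiple of $\one$. By \eqref{eq:B}, there are scalars $\omega_y(f)$ such that
\begin{equation}
\gamma_\theta\,\frac{\partial L_y}{\partial f_\theta}(f)=e^{f_\theta}\,\omega_y(f)-\I[\theta=y]\qquad\text{for all }\theta,y.
\label{eq:pde}
\end{equation}
Set $c_\theta\triangleq1/\gamma_\theta$ and $o_\theta\triangleq\log c_\theta$ whenever $\gamma_\theta>0$, and recall that $\sum_\theta\partial L_y/\partial f_\theta=0$.

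If all $\gamma_\theta$ are positive, this last relation gives $\omega_y=c_y/\sum_\tau c_\tau e^{f_\tau}$. Then \eqref{eq:pde} says that $L_y$ has the gradient of \eqref{eq:CE} with $s=1$. If $\gamma_*=0$, then \eqref{eq:pde} with $\theta=*$ gives $\omega_y=\I[y=*]e^{-f_*}$. The remaining equations say that $L_y$ has the gradient of \eqref{eq:limit} with $s=1$ and $o_*=0$. This proves (c).

\section{Proof of Theorem~\ref{th:consistency}}\label{app:consistency}

\subsection{SGD with unpenalized offsets}
The cost \eqref{eq:cost} is not strongly convex in $b$, so the SGD bound used in~\cite{A2SL} does not apply. We use a Lyapunov function that grows exponentially in the offsets and quadratically in the slopes.

\begin{lemma}[{\bf Mean-square deviation}]\label{lem:sgd}
Under Assumption~\ref{ass:data} and for $\rho>0$, the cost \eqref{eq:cost} has a unique minimizer $(w^o,b^o)$. For all sufficiently small $\eta$, the iterates \eqref{eq:a}--\eqref{eq:b} satisfy
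\[
\E\|\bm w_t-w^o\|^2+\E\|\bm b_t-b^o\|^2\le C(e^{-c\eta t}+\eta).
\]
The same bound, with $\widetilde\eta$ in place of $\eta$, holds for $\E\|\bm u_t-u^o\|^2$, where $u^o_\theta=\log(\pi_\theta/\pi_H)$.
\end{lemma}
\begin{IEEEproof}
\emph{The cost.} Let $\pi_{\min}\triangleq\min_\theta\pi_\theta$. The function $J$ is $C^2$ with bounded Hessian. A null direction of the Hessian has no slope component, because of the penalty. Its offset component is then constant across hypotheses, and so is zero because $b_H=0$. The Hessian is thus positive definite everywhere. The cross-entropy part of $J$ has bounded gradient, and $J(0,b)\ge\pi_{\min}\|b\|_\infty$. Hence $J$ is coercive and has a unique minimizer.

Write $\check w\triangleq w-w^o$, $\check b\triangleq b-b^o$, $\xi\triangleq(\check w,\check b)$, and $\langle\check b\rangle\triangleq(1+\|\check b\|^2)^{1/2}$. By the facts above, there are positive constants $\nu,a,C_0$ such that
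\begin{align}
\check w^\top\nabla_wJ&\ge\nu\|\check w\|^2-C_0,\label{eq:F1}\\
\check b^\top\nabla_bJ&\ge J(w,b)-J(w,b^o)\ge2a\langle\check b\rangle-C_0(1+\|\check w\|).\label{eq:F2}
\end{align}
Also $\|\nabla_bJ\|\le2$.

\emph{The Lyapunov function.} Let $\Lambda\triangleq8C_0/(\nu a)$ and
\[
\Psi\triangleq\exp\Big\{\frac\nu2\big(\langle\check b\rangle-1\big)\Big\},\qquad h\triangleq\Lambda+\|\check w\|^2,\qquad\Phi\triangleq\Psi h.
\]
Then $\|\xi\|^2\le C\Phi$, and
\[
\nabla\Phi^\top\nabla J=\Psi\Big[2\check w^\top\nabla_wJ+\frac\nu2\,h\,\frac{\check b^\top\nabla_bJ}{\langle\check b\rangle}\Big].
\]
If $a\langle\check b\rangle\ge C_0(1+\|\check w\|)$, then by \eqref{eq:F1} and \eqref{eq:F2} the bracket is at least $-2C_0+\nu ah/2\ge\nu ah/4$. At every point the bracket is at least $2\nu\|\check w\|^2-2C_0-\nu h$, which exceeds $\nu h/2$ when $\|\check w\|$ is large. The points covered by neither case lie in a ball $\mathcal B$ centered at $\xi=0$. Outside $\mathcal B$ we thus have $\nabla\Phi^\top\nabla J\ge c\Phi$.

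On $\mathcal B$, we have $0\le\Phi-\Lambda\le C\|\xi\|^2$ and $|\nabla\Phi^\top\nabla J|\le C\|\xi\|^2$, since both gradients vanish at $\xi=0$. Moreover, $\xi^\top\nabla J$ is nonnegative everywhere and at least $c\|\xi\|^2$ on $\mathcal B$. For a large enough $C_1\ge1$, the function $V\triangleq C_1\|\xi\|^2+\Phi-\Lambda$ therefore satisfies
\begin{equation}
V\ge\|\xi\|^2,\qquad\nabla V^\top\nabla J\ge cV\qquad\text{everywhere}.
\label{eq:drift}
\end{equation}

\emph{One step.} Let $\eta\le1$ and condition on the current iterate. The increment $(\bm\Delta_w,\bm\Delta_b)$ has mean $-\eta q^{\rm tr}\nabla J$, with $\|\bm\Delta_b\|\le2\eta$ and $\E\|\bm\Delta_w\|^2\le C\eta^2h$. The first two derivatives of $\Psi$ are bounded by $C\Psi$, so its new value is $\Psi+\nabla\Psi^\top\bm\Delta_b$ up to an error of at most $C\eta^2\Psi$, and $|\nabla\Psi^\top\bm\Delta_b|\le C\eta\Psi$. The new value of $h$ is $h+2\check w^\top\bm\Delta_w+\|\bm\Delta_w\|^2$, and $\E|\check w^\top\bm\Delta_w|\le C\eta h$.

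Multiplying the two expansions, the terms beyond first order have expectation at most $C\eta^2\Phi$. The same holds for $\|\xi\|^2$. Using $\Phi\le V+\Lambda$ and \eqref{eq:drift},
\[
\E\,\bm V_t\le(1-c\eta+C\eta^2)\,\E\,\bm V_{t-1}+C\eta^2.
\]
Iterating this inequality for small $\eta$ proves the bound. Recursion \eqref{eq:c} is the case with no features, and the same proof applies with $\check w=0$.
\end{IEEEproof}

\subsection{Concentration of the beliefs}
Let $\chi\triangleq\min(\delta,\eta,\widetilde\eta)$.

\begin{lemma}[{\bf Log belief ratios}]\label{lem:belief}
Let Assumptions~\ref{ass:data} and~\ref{ass:net} hold, and let the $d_j$ be affine statistics. Suppose that there are nonnegative variables $\bm\epsilon_{j,t}$, independent of the prediction data, such that
\begin{equation}
|\bm d_{j,t}(x;\theta)-d_j(x;\theta)|\le C(1+\|x\|)\bm\epsilon_{j,t}+C\bm\epsilon_{j,t}^2,\qquad
\E\,\bm\epsilon_{j,t}^2\le C(e^{-c\chi t}+\eta+\widetilde\eta).
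\label{eq:hyp}
\end{equation}
Then, for each fixed $\varepsilon>0$ and each $\tau\ne\theta_0$,
\[
\P\bigg[\Big|\delta\log\frac{\bm\mu_{k,t}(\theta_0)}{\bm\mu_{k,t}(\tau)}-\beta_{\rm net}(\theta_0,\tau)\Big|\ge\varepsilon\bigg]\le C(e^{-c\chi t}+\delta+\eta+\widetilde\eta).
\]
\end{lemma}
\begin{IEEEproof}
Unfolding \eqref{eq:beliefs} as in~\cite{A2SL}, the scaled log belief ratio equals a deterministic term of size at most $C(1-\delta)^t$, plus
\[
\sum_{j=1}^K\sum_{n=0}^{t-1}\delta(1-\delta)^n[A^{n+1}]_{jk}\,\bm\alpha^{\rm pr}_{j,t-n}\big[\bm d_{j,t-n}(\bm x_{j,t-n};\theta_0)-\bm d_{j,t-n}(\bm x_{j,t-n};\tau)\big].
\]
Let $\bm S_0$ be the whole expression with $d_j$ in place of $\bm d_{j,t-n}$. By Assumption~\ref{ass:net}, its mean is within $C(1-\delta)^t+C\delta$ of $\beta_{\rm net}(\theta_0,\tau)$. For each $j$, the inner sum has independent terms and variance at most $C\delta$. Hence $\E[\bm S_0-\beta_{\rm net}(\theta_0,\tau)]^2\le C(e^{-\delta t}+\delta)$, whatever the dependence across agents.

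By \eqref{eq:hyp}, the replacement changes the expression by at most $C(\bm S_1+\bm S_2)$, where
\[
\bm S_1\triangleq\sum_{j,n}\delta(1-\delta)^n(1+\|\bm x_{j,t-n}\|)\,\bm\epsilon_{j,t-n},\qquad
\bm S_2\triangleq\sum_{j,n}\delta(1-\delta)^n\bm\epsilon^2_{j,t-n}.
\]
The Cauchy-Schwarz inequality and independence give $\E\bm S_1^2\le C\,\E\bm S_2$. Splitting the sum at $n=t/2$ gives $\E\bm S_2\le C(e^{-c\chi t}+\eta+\widetilde\eta)$. The claim follows from Markov's inequality applied to $[\bm S_0-\beta_{\rm net}(\theta_0,\tau)]^2$, $\bm S_1^2$, and $\bm S_2$.
\end{IEEEproof}

\subsection{Proof of bound \eqref{eq:main}}
Let $d_j$ be the statistic \eqref{eq:stat} of agent $j$, and let $\bm\epsilon_{j,t}$ be the distance from $(\bm w_{j,t},\bm b_{j,t},\bm u_{j,t})$ to $(w_j^o,b_j^o,u_j^o)$. Expanding the square in \eqref{eq:d} and using Lemma~\ref{lem:sgd} gives \eqref{eq:hyp}. By Theorem~\ref{th:identity}, $\beta_{\rm net}(\theta_0,\tau)>0$ for all $\tau\ne\theta_0$. Apply Lemma~\ref{lem:belief} with $\varepsilon=\beta_{\rm net}(\theta_0,\tau)$ and sum over $\tau$.

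\section{Proof of Theorem~\ref{th:ridge}}\label{app:ridge}

\subsection{The ridge penalty}
By strong convexity, the minimizer is unique and continuous in $\varepsilon$. For $\theta=1,2$, it satisfies
\begin{equation}
\pi_\theta m_\theta=\E[p_\theta(\bm x')\,\bm x']+\rho w_\theta,\qquad\pi_\theta=\E\,p_\theta(\bm x')+\rho b_\theta.
\label{eq:ridge}
\end{equation}
At $\varepsilon=0$ we cannot have $w_1=w_2=0$, because $p_1$ would be constant and the first equation would read $0=p_1\pi_3$.

Suppose that $\pi_1\ne\pi_2$. If $w_1=w_2$ at $\varepsilon=0$, then $p_1=e^{b_1-b_2}p_2$ and $\E[p_1\bm x']=\E[p_2\bm x']=-\rho w_1\ne0$. This forces $b_1=b_2$, and the second equation gives $\pi_1=\pi_2$, a contradiction. Hence $w_1\ne w_2$ at $\varepsilon=0$. By continuity, $(w_1-w_2)(m_1-m_2)=-\varepsilon(w_1-w_2)$ is negative for all small $\varepsilon$ of one sign. The pair is reversed, so one of its margins is negative.

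Suppose now that $\pi_1=\pi_2$. By symmetry $u_1=u_2$, so $\beta(1,2)=b_1-b_2$. Let $\omega\triangleq\int_0^1p_1^sp_2^{1-s}ds\in(0,1)$, so that $p_1-p_2=\omega\,[(w_1-w_2)x+b_1-b_2]$. Subtracting the equations \eqref{eq:ridge} for the two hypotheses gives
\[
\begin{bmatrix}\E[\omega\bm x'^2]+\rho&\E[\omega\bm x']\\ \E[\omega\bm x']&\E\,\omega+\rho\end{bmatrix}
\begin{bmatrix}w_1-w_2\\ b_1-b_2\end{bmatrix}=\begin{bmatrix}-\pi_1\varepsilon\\0\end{bmatrix}.
\]
The matrix is positive definite, so $b_1-b_2$ has the sign of $\varepsilon\,\E[\omega\bm x']$. At $\varepsilon=0$, symmetry gives $p_1=p_2$ and $w_1=w_2\ne0$, whence $\E[\omega\bm x']=-\rho w_1\ne0$. By continuity, $\beta(1,2)<0$ for all small $\varepsilon$ of one sign.

In either case, a network of such agents has $\beta_{\rm net}(\theta_0,\tau)<0$ for some $\theta_0$ and $\tau$. For small step-sizes, the two SGD recursions of $\asl$ have mean-square deviations at most $C(e^{-c\eta t}+\eta)$ and $C(e^{-c\widetilde\eta t}+\widetilde\eta)$. This is the standard bound for smooth, strongly convex costs with gradient noise of bounded variance; see~\cite[Appendix~A]{A2SL} and~\cite{Sayed}. Thus \eqref{eq:hyp} holds, and Lemma~\ref{lem:belief} with tolerance $|\beta_{\rm net}(\theta_0,\tau)|$ gives \eqref{eq:fail}.

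\subsection{General penalties}
Extend $R$ to $\R^H$ by $R(w+t\one)=R(w)$. Its gradient is continuous, lies in $\one^\perp$, and vanishes exactly at the multiples of $\one$. Given $(w,b)$, let $\bm x'$ be uniform on $\{-1,1\}$, and set
\[
\P[\bm\theta'=\theta\,|\,\bm x'=x]=p_\theta(x)+x\,\partial_\theta R(w).
\]
This is a positive probability vector for all $w$ near $0$ and all $\|b\|_\infty\le1$. For this distribution $(w,b)$ is stationary, and so it minimizes the penalized cost. The minimizer is unique up to common shifts, by strict convexity of the cross-entropy. Moreover,
\[
\pi_\theta=\E\,p_\theta(\bm x'),\qquad\pi_\theta m_\theta=\E[p_\theta(\bm x')\,\bm x']+\partial_\theta R(w).
\]
Take $w=t\ee_1$ with small $t\ne0$. The gradient of $R$ is nonzero and its entries add up to zero, so $\partial_\theta R(w)\ne0$ for some $\theta\ne1$. Choose $\tau\notin\{1,\theta\}$. Since $w_\theta=w_\tau$, we have $p_\theta/p_\tau=\pi_\theta/\pi_\tau=e^{b_\theta-b_\tau}$, and
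\[
\pi_\theta(m_\theta-m_\tau)=\partial_\theta R(w)-e^{b_\theta-b_\tau}\,\partial_\tau R(w).
\]
The right-hand side cannot vanish for both $b=0$ and $b=\ee_\theta$. Fix a choice with $m_\theta\ne m_\tau$, and repeat the construction after moving $w_\theta$ slightly in the direction of $m_\tau-m_\theta$. By continuity the difference of the means keeps its sign, and the pair $\{\theta,\tau\}$ is reversed.

\end{document}
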